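# Listing the Local Minimisers of Random Polynomial Sub-problems in Tensor Methods at the Optimal Exponential Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each iteration of the adaptive regularization method ARp minimises a regularized polynomial of degree $p$. For $p\ge 3$, global minimisation of this sub-problem is NP-hard. On random test problems, different solvers stop at different local minimisers, and it is natural to ask what it costs to find the best one.

We study sub-problems whose tensors have independent centred entries, for example normal or uniform, scaled to have norm of order one. The gradient and Hessian are bounded and independent of the tensors but otherwise arbitrary, and the regularization weight is of order one. We give a randomised second-order method that, with high probability, approximates every local minimiser outside a fixed small ball around the origin to accuracy $e^{-n^{1/10}}$. If the gradient is bounded away from zero, this covers all local minimisers, and hence the global one. For any $\delta>0$ and large dimension $n$, the cost is at most $(\sqrt{p-1}\,e^{-(p-2)/p}+\delta)^n$ real operations. For AR3 this is at most $1.0134^n$, against about $2^n$ for methods that compute all complex critical points. The base is optimal for the listing problem, because homogeneous Gaussian instances have that many well-separated local minimisers.

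## 1. Motivation and Problem Set-up

The ARp framework [4, 6] computes its steps from the model

$$m_p(s)=f(s)+\frac{\sigma}{p+1}\|s\|^{p+1},\qquad f(s)=g^Ts+\frac12H[s]^2+F(s),\qquad s\in\mathbb R^n. \tag{1.1}$$

Here $f$ is a Taylor polynomial of the objective, $F$ collects its terms of degree $3$ to $p$, and $\|\cdot\|$ is the Euclidean norm. For $p=2$ the global minimiser is available from linear algebra [6, Ch. 8]. For $p=3$, convex models can be minimised at a linear rate [19]. The nonconvex case contains the computation of the spectral norm of a symmetric tensor, which is NP-hard [12].

Zhu and Cartis [24] proposed SQO, which minimises $m_3$ through a sequence of regularized quadratic models. They tested it on random polynomials with up to 300 variables. On the larger problems it reached lower minima than cubic regularization, and they asked for a method of this kind that provably finds an approximate global minimiser. Later work gives global optimality conditions [25] and exact sum-of-squares certificates under sufficiently strong regularization [26]. Second-order methods are also now known to reach approximate *local* solutions at nearly the AR3 rate [11]. These results do not locate the global minimiser of a model with exponentially many competing minima. Random tensors produce such models, and they are the subject of this paper.

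**The random model:** Fix $p\ge3$, $\rho\ge1$ and $c_3,\dots,c_p\ge0$ with $c_p>0$. Throughout we assume that

$$F(s)=\frac1{\sqrt n}\sum_{j=3}^pc_j\sum_{i_1,\dots,i_j=1}^nA^{(j)}_{i_1\dots i_j}s_{i_1}\cdots s_{i_j},\qquad \|g\|,\|H\|\le\rho,\qquad \rho^{-1}\le\sigma\le\rho. \tag{1.2}$$

The entries of the arrays $A^{(j)}$ are independent copies of a fixed Lipschitz function of a standard normal variable, with mean 0 and variance 1. This includes the normal and centred uniform laws. The factor $n^{-1/2}$ makes $F$ comparable to the other terms. The pair $(g,H)$ is deterministic or independent of the arrays, and $H$ may be indefinite or singular. We work in real arithmetic, and count normal sampling and symmetric eigendecomposition as operations of polynomial cost.

**The homogeneous case:** We call the model *pure* if $g=0$, $H=0$, $\sigma=c_p=1$, the other $c_j$ vanish, and the entries are normal. On the unit sphere, $F$ is then the spherical $p$-spin glass. Put

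$$\Sigma_p=\frac12\log(p-1)-\frac{p-2}{p},\qquad E_\infty=2\sqrt{(p-1)/p}.$$

**Theorem 1** *([2, Theorem 2.8], [22, Corollary 2]) In the pure model, let $\mathrm{Crt}(u)$ be the number of critical points of $F$ on the unit sphere with value below $u$. Then $n^{-1}\log\mathbb E\,\mathrm{Crt}(u)\to\Theta(u)$, where $\Theta$ is continuous and $\Theta(-E_\infty)=\Sigma_p$. There is $E_0>E_\infty$ such that $\mathrm{Crt}(u)/\mathbb E\,\mathrm{Crt}(u)\to1$ in probability for every $u\in(-E_0,-E_\infty)$.*

The minimum of $F$ on the sphere tends to $-E_0$. Polynomial-time methods reach $-E_\infty$ [9, 23], which for AR3 gives about 94% of the optimal decrease. Methods whose output depends on the coefficients in a dimension-free Lipschitz way cannot do better [14]. Langevin dynamics does not find any strongly stable minimiser in dimension-free time [15].

The established way to find every minimiser is to compute all complex critical points by homotopy continuation [18]. Up to scaling there are $((p-1)^n-1)/(p-2)$ of them [7], that is, $2^n-1$ for $p=3$. We know of no earlier listing method with a smaller proven base. We show that the exponential cost can be reduced to $e^{\Sigma_pn}$, the number of real local minimisers of the pure model, for the whole family (1.2).

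## 2. Minimising the ARp Sub-problem via Randomised Quadratic Homotopy (RQH)

RQH follows approximate critical points of the perturbed polynomials

$$f(s)+\frac\lambda2\|s\|^2-h^Ts. \tag{2.1}$$

It starts with $\lambda$ so large that (2.1) is strongly convex on the relevant ball. It then changes $\lambda$ deterministically and $h$ randomly, with a feedback from the current iterate. Like SQO, it uses only gradients and Hessians and solves one quadratic problem per iteration.

### 2.1. Algorithms and Main Theorem

The basic operation is $\mathrm{Step}(b,B,\gamma,D)$, where $b$ is a vector, $B$ is symmetric and $\gamma,D>0$. Let $\mathcal S$ be the span of the eigenvectors of $B$ with eigenvalue below $\gamma$. The output is $d+d'$, where $d$ minimises $b^Td+\frac12B[d]^2$ over $\mathcal S^\perp$ and $d'$ is uniform in the ball of radius $D$ in $\mathcal S$.

A *schedule* consists of an integer $K$, numbers $\Delta,\nu,\gamma>0$, and numbers $\lambda^{(i)},\alpha^{(i)},\beta^{(i)}$ for $0\le i\le K$.

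---

**Algorithm 1** Randomised Quadratic Homotopy (**RQH**), one run

**Input:** A finite set of schedules and constants $\epsilon,M>0$.

**Initialization:** Pick a schedule uniformly at random. Draw $h^{(0)}\sim\mathcal N(0,\nu I/n)$. Obtain $s^{(0)}$ by applying $s\mapsto(h^{(0)}-\nabla f(s))/\lambda^{(0)}$ to the origin $K$ times.

**Homotopy ($i=0,\dots,K-1$):** Draw $z^{(i)}\sim\mathcal N(0,\Delta I/n)$ and set

$$h^{(i+1)}=h^{(i)}-\Delta\big(\alpha^{(i)}h^{(i)}+\beta^{(i)}s^{(i)}\big)+z^{(i)},$$

$$s^{(i+1)}=s^{(i)}+\mathrm{Step}\big(\nabla f(s^{(i)})+\lambda^{(i+1)}s^{(i)}-h^{(i+1)},\ \nabla^2f(s^{(i)})+\lambda^{(i+1)}I,\ \gamma,\ 1\big).$$

**Refinement:** Set $s=s^{(K)}$. For $j=0,\dots,\lceil2n^{1/10}\rceil-1$, with $d_j=2^{-j}\epsilon$, update

$$s\leftarrow s+\mathrm{Step}\big(\nabla m_p(s),\ \nabla^2m_p(s),\ 2Md_j,\ \tfrac54d_j\big).$$

Return $s$.

---

Write $\varepsilon_n=e^{-n^{1/10}}$.

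**Theorem 2** *Assume (1.2) and fix $\delta,r>0$. There are inputs to Algorithm 1, independent of $n,g,H,\sigma$ and the arrays, such that the following holds for all large $n$, with probability at least $1-e^{-n}$ over the arrays.*

*(a) For every local minimiser $v$ of $m_p$ with $\|v\|\ge r$, one run returns a point within $\varepsilon_n/2$ of $v$ with probability at least $e^{-(\Sigma_p+\delta)n}$.*

*(b) With probability at least $1-e^{-n}$, the outputs of $\lceil e^{(\Sigma_p+2\delta)n}\rceil$ independent runs come within $\varepsilon_n$ of all these minimisers.*

*(c) Suppose that $\|g\|\ge1/\rho$ and $r\le r_0$. Then every local minimiser has norm at least $r$, and in the event of (b) the best output satisfies $m_p(s)\le\min m_p+C\varepsilon_n^2$. The constants $r_0,C>0$ depend only on the fixed data in (1.2).*

**Remark on the cost:** One run takes $O(n^{1/10})$ iterations of polynomial cost. Since $e^{\Sigma_3}=\sqrt2\,e^{-1/3}=1.01332\ldots$, the total for AR3 is at most $1.0134^n$ when $\delta$ is small and $n$ is large.

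### 2.2. Upper and Lower Bounds

The exponent in Theorem 2(a) and (b) cannot be lowered by any method.

**Theorem 3** *In the pure model, for every $\delta>0$ there is $c>0$ such that, with probability tending to one, $m_p$ has at least $e^{(\Sigma_p-\delta)n}$ strict local minimisers of norm at least 1 and at mutual distance at least $c$. Any list that approximates all of them to accuracy $c/3$ has at least that many entries.*

The upper bound rests on a statement about the homotopy phase. Call $(v,\lambda_v)$ a *stable pair* if $\nabla f(v)+\lambda_vv=0$ and $\nabla^2f(v)+\lambda_vI$ has at most one negative eigenvalue. Local minimisers of $m_p$ give stable pairs, and so do local minimisers of $f$ on a sphere centred at the origin.

**Proposition 4** *Assume (1.2), and fix $\delta,\epsilon>0$ and $0<r<R$. There is a finite set of schedules such that, for large $n$ and on the event (R1)–(R2) of Lemma 5, every stable pair with $r\le\|v\|\le R$ satisfies*

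$$\mathbb P\big(\|s^{(K)}-v\|\le\epsilon\big)\ge e^{-(\Sigma_p+\delta)n}.$$

The proof runs the homotopy backwards. Starting from $v$, we let $h$ diffuse and follow the critical point of (2.1) outwards until the problem becomes convex. The Hessian spectrum depends on a point essentially only through its norm, so a few ordinary differential equations describe this diffusion. A Gaussian likelihood ratio then bounds the probability that RQH retraces such a trajectory. When the parameters change slowly, the exponent in this bound tends to $\Sigma_p$. The argument does not use Theorem 1.

Several ingredients come from earlier work. Uniform control of the Hessian spectrum and outward motion by nearly orthogonal increments are due to Subag [23]. The equation for $h$ has the form of stochastic localization [10], used for sampling spherical spin glasses in [13]. Related Hessian-driven diffusions appear in [8]. Comparing a slow diffusion with its reversal follows [16, 21]. The new steps are to start the diffusion at an arbitrary minimiser and to construct a reversal with the sharp exponent. Complete proofs are in Appendices A–C.

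### 2.3. Size of the Exponent

Table 1: Base of the exponential growth in the pure model

| Order $p$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Complex critical points | 2 | 3 | 4 | 5 |
| Runs of RQH, $e^{\Sigma_p}$ | 1.0133 | 1.0505 | 1.0976 | 1.1480 |

At $n=300$, the largest dimension tested in [24], $e^{\Sigma_3n}$ is about 53. This figure only illustrates the exponent. Theorem 2 is asymptotic, we have not estimated its constants, and we report no experiments.

## 3. Extensions and Conclusion

For the random model (1.2), a sequence of quadratic problems can find the local minimisers of the ARp sub-problem away from the origin, at an exponential cost that is optimal over the family. When the gradient is bounded away from zero, this solves the sub-problem globally.

The proof of Theorem 2 uses the arrays only through the three properties in Lemma 5. These survive the addition of a bounded number of rank-one tensors of bounded norm, so the theorem also holds for such spiked models. Proposition 4 gives the same exponent, at any fixed accuracy, for minimising $f$ on the unit sphere. This includes the ground states of mixed spherical spin glasses of degree $p$.

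Theorem 3 concerns listing. We do not know the best exponent for finding the global minimiser alone.

## Appendix A. The Spectrum of the Hessian

We write $\operatorname{tr}$ for the trace divided by $n$, and $\mu_B$ for the empirical eigenvalue distribution of $B$. A GOE matrix of size $n$ has off-diagonal variance $1/n$. Put

$$V(q)=\sum_{j=3}^pc_j^2\,j(j-1)\,q^{j-2}.$$

For a probability measure $\mu$ on $[-\rho,\rho]$, let $\mu^V$ be its free convolution with the semicircle law of variance $V$. This measure is weakly continuous in $(\mu,V)$, and the extreme points of its support are continuous in $V$. Define

$$G_k(\omega)=\int\frac{d\mu(\xi)}{(\xi+\omega)^k},\qquad \Omega_V=\{\omega>-\min\operatorname{supp}\mu:\ VG_2(\omega)<1\}.$$

We use three known facts.

**(F1)** [20] If $\mu_{H_n}\to\mu$ and $W_n$ is GOE, then $\mu_{H_n+\sqrt VW_n}\to\mu^V$ in probability.

**(F2)** [3], [5, Section 2] The map $\omega\mapsto\lambda=\omega+VG_1(\omega)$ is an increasing bijection from the open half-line $\Omega_V$ onto $(-\min\operatorname{supp}\mu^V,\infty)$. Moreover, $\int(\xi+\lambda)^{-1}d\mu^V(\xi)=G_1(\omega)$.

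**(F3)** [1, Theorem 1] For any fixed symmetric $H$ and a GOE matrix $W$, the expected number of eigenvalues of $H+W$ in an interval $I$ is at most $Cn|I|$, with $C$ absolute.

Let $\chi$ and $\chi_2$ be the integrals of $(\xi+\lambda)^{-1}$ and $(\xi+\lambda)^{-2}$ against $\mu^V$. By (F2), $\chi=G_1(\lambda-V\chi)$. The implicit function theorem shows that both are smooth in $(\lambda,V)$, with

$$\chi_2=-\partial_\lambda\chi=\frac{G_2}{1-VG_2},\qquad \partial_V\chi=\chi\chi_2. \tag{A.1}$$

**Lemma 5** *There are $C_0$ and $\eta_n\to0$, and for each $0<r<R$ a constant $C_1$, such that for large $n$ and any $H$ with $\|H\|\le\rho$ the following hold with probability at least $1-e^{-n}$.*

*(R1) Each multilinear form $n^{-1/2}A^{(j)}$ has operator norm at most $C_0$.*

*(R2) For all $\|x\|\le1/\eta_n$, the Wasserstein-1 distance between $\mu_{\nabla^2f(x)}$ and $(\mu_H)^{V(\|x\|^2)}$ is at most $\eta_n$.*

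*(R3) For all $r/2\le\|x\|\le2R$, every interval $I$ contains at most $C_1n(|I|+n^{-1/8})$ eigenvalues of $\nabla^2f(x)$.*

**Proof.** At fixed unit vectors, $A^{(j)}[x_1,\dots,x_j]$ is sub-Gaussian with bounded parameter. A union bound over $1/(2j)$-nets gives (R1) with failure probability at most $e^{-2n}$.

Let $x$ range over a fixed ball. For $\operatorname{Im}z=t\in[n^{-1/8},1]$, put $S(x,z)=\operatorname{tr}(\nabla^2f(x)-z)^{-1}$.

*Concentration.* The linear map from the arrays to $\nabla^2F(x)$ has norm at most $Cn^{-1/2}$ between Frobenius norms. So $S$ is $C/(nt^2)$-Lipschitz in the underlying normal variables, and

$$\mathbb P\big(|S-\mathbb ES|>n^{-1/8}\big)\le4e^{-cn^{5/4}}.$$

This allows a union bound over $n^{-1}$-nets of bounded sets of $x$ and $z$. Under (R1), $S$ is $Ct^{-2}$-Lipschitz in $(x,z)$, so it changes by $o(1)$ between neighbouring net points.

*Reduction to normal entries.* The derivative of $\nabla^2F(x)$ in $A^{(j)}_{i_1\dots i_j}$ has nuclear norm at most $Cn^{-1/2}\sum_{a<b}\prod_{l\ne a,b}|x_{i_l}|$. The third derivative of $S$ in this entry is at most $6n^{-1}t^{-4}$ times the cube of that norm. Replace the entries by normal ones, one at a time. The first two moments agree, so Taylor's formula bounds the total change in $\mathbb ES$ by

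$$Cn^{-5/2}t^{-4}\sum_jn^2\Big(\sum_i|x_i|^3\Big)^{j-2}\le Cn^{-1/2}t^{-4}.$$

*Normal entries.* For $x\ne0$, the compression of $\nabla^2F(x)$ to $x^\perp$ is a GOE matrix multiplied by $\sqrt{V(\|x\|^2)(n-1)/n}$. By interlacing, compression changes $S$ by $O(1/(nt))$.

For fixed $t$, (F1) now shows that $\mathbb ES$ approaches the Stieltjes transform of $(\mu_H)^{V(\|x\|^2)}$. This is uniform in $H$ and $x$, since every sequence has a subsequence along which $\mu_H$ and $\|x\|$ converge. The spectra are bounded under (R1). We obtain (R2) for each fixed radius and tolerance, and a diagonal choice gives $\eta_n$.

For $t=n^{-1/8}$ and $r/4\le\|x\|\le3R$, (F3) gives $\mathbb E\operatorname{Im}S\le C$. The interval $[E-t,E+t]$ contains at most $2nt\operatorname{Im}S(x,E+it)$ eigenvalues, which gives (R3). □

Under (R1), derivatives of $f$ are bounded on each ball, uniformly in $n$. In particular, on the ball of radius $D$,

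$$\|\nabla^2f\|\le\Gamma(D):=\rho+C_0\sum_jc_j\,j(j-1)D^{j-2}.$$

**Lemma 6** *If $\|b+Bw\|\le\gamma\eta$ and $\|w\|+\eta\le D$, then $\mathrm{Step}(b,B,\gamma,D)$ lies within $2\eta$ of $w$ with probability at least $(\eta/D)^{\dim\mathcal S}$.*

**Proof.** On $\mathcal S^\perp$, the error is $-B^{-1}$ applied to the projection of $b+Bw$, so its norm is at most $\eta$. On $\mathcal S$, the $\eta$-ball around the projection of $w$ lies inside the sampling ball. □

## Appendix B. Proof of Proposition 4

### B.1. Paths and Their Cost

Call $(\mu,Q_0,\lambda_*)$ *admissible* if $Q_0>0$ and $\lambda_*\ge-\min\operatorname{supp}\mu^{V(Q_0)}$. A *path* for this triple is a continuous, piecewise smooth function $\omega(Q)\in\Omega_{V(Q)}$ on $[Q_0,Q_2]$ that is constant on $[Q_0,Q_1]$, where $Q_0<Q_1<Q_2$.

Along a path put $\lambda=\omega+VG_1$, so that $\chi=G_1$ and $\chi_2$ is given by (A.1). Define time by $dt=dQ/\chi_2$, with $Q_0,Q_1,Q_2$ corresponding to $0,t_1,t_2$. Put $y=-d\chi/dQ$, which vanishes before $t_1$. With dots denoting time derivatives, (A.1) gives

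$$\dot Q=\chi_2,\qquad \dot\lambda=y+V'(Q)\chi\chi_2. \tag{B.1}$$

Define $P$ and $N$ by

$$\dot P=\chi+yQ,\qquad \dot N=1+2yP,\qquad P(0)=(\lambda(0)-\lambda_*)Q_0,\qquad N(0)=(\lambda(0)-\lambda_*)^2Q_0. \tag{B.2}$$

For bounded, piecewise continuous controls $\alpha,\beta$ on $[t_1,t_2]$, the *cost* is

$$J=\frac12\log\frac{N(t_2)}{t_1}+\int_{t_1}^{t_2}\Big\{\frac12\big[\alpha^2N+2\alpha(\beta-y)P+(\beta-y)^2Q\big]-\alpha-\beta\chi\Big\}dt. \tag{B.3}$$

In B.2 and B.3, fix a path and controls. Consider any sequence of instances satisfying (R1)–(R2), with $n\to\infty$, and stable pairs such that

$$\mu_H\to\mu,\qquad\|v\|^2\to Q_0,\qquad\lambda_v\to\lambda_*. \tag{B.4}$$

The instances are now deterministic.

By (F2) and compactness, there are $\gamma>0$, $\bar\gamma<\infty$ and $0<\epsilon_0<Q_0/2$ such that

$$\lambda(t)+\operatorname{supp}\mu^{V(q)}\subset[2\gamma,\bar\gamma]\qquad\text{whenever }|q-Q(t)|\le2\epsilon_0. \tag{B.5}$$

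### B.2. The Outward Diffusion

Choose a smooth, compactly supported $\phi$ with $\phi(b)=1/b$ on $[2\gamma,\bar\gamma]$. Put $B_t(x)=\nabla^2f(x)+\lambda(t)I$, and let $\zeta$ be a Brownian motion with covariance $tI/n$. Define

$$dx_t=\phi(B_t(x_t))\,d\zeta_t,\qquad dh_t=y\,x_t\,dt+d\zeta_t,\qquad x_0=v,\qquad h_0=(\lambda(0)-\lambda_v)v.$$

The diffusion coefficient is bounded and locally Lipschitz, so a solution exists on $[0,t_2]$.

**Lemma 7** *For $0\le t'\le t\le t_2$, the following limits hold in probability:*

$$\|\nabla f(x_t)+\lambda(t)x_t-h_t\|\to0,\quad \|x_t\|^2\to Q(t),\quad \langle h_t,x_t\rangle\to P(t),\quad \|h_t\|^2\to N(t),$$

$$\langle x_t-x_{t'},x_{t'}\rangle\to0,\qquad \langle x_t-x_{t'},h_{t'}\rangle\to0,\qquad \langle h_t-h_{t'},h_{t'}\rangle\to P(t')\int_{t'}^ty.$$

*Also, $\mathbb E\|x_t\|^2$ is uniformly bounded and tends to $Q(t)$.*

**Proof.** Since $\phi$ and $y$ are bounded, $x_t$ and $h_t$ have bounded second moments. The martingale parts of all the inner products above therefore tend to zero in probability, uniformly in time.

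Write $\chi(t,q)$ and $\chi_2(t,q)$ for the functions in (A.1) at $(\lambda(t),V(q))$. While $\|x\|^2$ is within $2\epsilon_0$ of $Q(t)$, (R2) and (B.5) give, uniformly,

$$\operatorname{tr}\phi(B_t(x))=\chi(t,\|x\|^2)+o(1),\qquad \operatorname{tr}\phi(B_t(x))^2=\chi_2(t,\|x\|^2)+o(1).$$

The drift of $\|x_t\|^2$ is $\operatorname{tr}\phi(B_t)^2$. Gronwall's inequality, applied up to the first exit from this shell, gives $\sup_t|\|x_t\|^2-Q(t)|\to0$ in probability. Bounded convergence of the drift gives the claim about expectations.

The drifts of $\langle h_t,x_t\rangle$ and $\|h_t\|^2$ are $\operatorname{tr}\phi(B_t)+y\|x_t\|^2$ and $1+2y\langle h_t,x_t\rangle$. These agree with (B.2) in the limit. The first two inner products involving $t'$ have no drift. The third has drift $y\langle x_t,h_{t'}\rangle=yP(t')+o(1)$.

It remains to treat $e_t=\nabla f(x_t)+\lambda(t)x_t-h_t$, for which $e_0=0$. Let $\Psi'=\phi^2$, with $\Psi(b)=-1/b$ on $[2\gamma,\bar\gamma]$, and put $\Phi_t(x)=\operatorname{tr}\Psi(B_t(x))$. Then $\partial_i\Phi_t=\operatorname{tr}(\phi(B_t)^2\partial_iB_t)$, so Itô's formula reads

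$$de_t=\big(B_t\phi(B_t)-I\big)d\zeta_t+\Big[(\dot\lambda-y)x_t+\frac12\nabla\Phi_t(x_t)\Big]dt. \tag{B.6}$$

By (R2), $\operatorname{tr}(B_t\phi(B_t)-I)^2\to0$ in the shell, and this quantity is bounded everywhere. Hence the martingale term tends to zero in $L^2$.

By (R2) again, $D_t(x)=\Phi_t(x)+\chi(t,\|x\|^2)$ tends to zero uniformly in the shell. Its second derivative is bounded uniformly in $n$. This follows from (R1) and the inequality $\|\phi(B)^2-\phi(B')^2\|_F\le\operatorname{Lip}(\phi^2)\|B-B'\|_F$. In the shell of half the width, a finite difference therefore gives $\|\nabla D_t\|\le2\sup|D_t|/\eta+C\eta$ for every small $\eta>0$. Thus $\nabla D_t\to0$, and (A.1) yields

$$\frac12\nabla\Phi_t(x_t)=-V'(Q)\chi\chi_2\,x_t+o(1).$$

By (B.1), the drift in (B.6) tends to zero. □

### B.3. Retracing the Diffusion

For an integer $K$, put $\Delta=(t_2-t_1)/K$ and $\tau_i=t_2-i\Delta$. The associated schedule has $\nu=N(t_2)$, the threshold $\gamma$ of (B.5), and $(\lambda^{(i)},\alpha^{(i)},\beta^{(i)})=(\lambda,\alpha,\beta)(\tau_i)$.

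**Lemma 8** *Suppose that*

$$Q_1-Q_0\le\epsilon^2/4,\qquad\lambda(t_2)\ge2\Gamma(3\sqrt{Q_2}). \tag{B.7}$$

*For each $\delta>0$ there is $K$ such that, along every sequence (B.4), this schedule eventually gives $\mathbb P(\|s^{(K)}-v\|\le\epsilon)\ge e^{-(J+\delta)n}$.*

**Proof.** Constants below do not depend on $n$ or $\Delta$, and $o(1)$ refers to $n\to\infty$ with $K$ fixed.

*A large set of trajectories.* Let $\mathcal A$ consist of the sequences $\mathbf h=(h^0,\dots,h^K)$ that have a *witness* $(x^0,\dots,x^K)$. By this we mean that the in-probability relations of Lemma 7 hold at the times $0,\tau_K,\dots,\tau_0$, up to a given tolerance, with $(x^i,h^i)$ in place of $(x_{\tau_i},h_{\tau_i})$. The set $\mathcal A$ is compact. Let the tolerance tend to zero so slowly that $\pi_n:=\mathbb P((h_{\tau_i})_i\in\mathcal A)\to1$.

Let $\varphi_t$ be the density of $\mathcal N(0,tI/n)$. The driftless process $h_0+\zeta$, observed at the times $\tau_i$, has density

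$$W(\mathbf h)=\varphi_{t_1}(h^K-h_0)\prod_{i<K}\varphi_\Delta(h^i-h^{i+1}).$$

The relative entropy of a standard Brownian motion with adapted drift, with respect to Wiener measure, is at most half the expected squared $L^2$ norm of the drift [17, Proposition 1]. Applying the data processing inequality to the event $\mathcal A$ gives

$$\pi_n\log\frac1{\int_{\mathcal A}W}\le\log2+\frac n2\int_0^{t_2}y^2\,\mathbb E\|x_t\|^2dt.$$

Consequently,

$$\int_{\mathcal A}W\ge\exp\Big(-\frac n2\int_{t_1}^{t_2}y^2Q\,dt-o(n)\Big). \tag{B.8}$$

For $\mathbf h\in\mathcal A$ and any witness, the relations of Lemma 7 imply

$$\|x^i-x^{i+1}\|+\|h^i-h^{i+1}\|\le C\sqrt\Delta,\qquad\|x^K-v\|^2=Q_1-Q_0+o(1), \tag{B.9}$$

$$\begin{aligned}\langle h^i-h^{i+1},x^i\rangle&=\int_{\tau_{i+1}}^{\tau_i}(\chi+yQ)\,dt+o(1),\\ \langle h^i-h^{i+1},h^i\rangle&=\int_{\tau_{i+1}}^{\tau_i}(1+yP)\,dt+O(\Delta^2)+o(1).\end{aligned} \tag{B.10}$$

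*Tracking a witness.* Run the algorithm with $h^{(i)}=h^i$ prescribed, so that only Step is random. By (B.7), the initial map is $\frac12$-Lipschitz on the ball of radius $3\sqrt{Q_2}$, and it moves $x^0$ by $o(1)$. Its iterates stay within $\|x^0\|$ of $x^0$, hence inside that ball. For large $K$ and $n$,

$$\|s^{(0)}-x^0\|\le2^{-K}\|x^0\|+o(1)\le\Delta.$$

Suppose that $\|s^{(i)}-x^i\|\le\sqrt\Delta$, and put $w=x^{i+1}-s^{(i)}$. Then $\|w\|\le C\sqrt\Delta$. By Taylor's formula, the arguments $b,B$ of Step satisfy

$$\|b+Bw\|\le\|\nabla f(x^{i+1})+\lambda^{(i+1)}x^{i+1}-h^{i+1}\|+C\|w\|^2\le\gamma C_2\Delta$$

for a constant $C_2\ge1$. For small $\Delta$, (B.5) and (R2) give $\dim\mathcal S=o(n)$. By Lemma 6, $\|s^{(i+1)}-x^{i+1}\|\le2C_2\Delta\le\sqrt\Delta$ with probability at least $e^{-o(n)}$.

By induction, the event $\mathcal T=\{\|s^{(i)}-x^i\|\le2C_2\Delta\text{ for all }i\}$ has probability at least $e^{-o(n)}$, uniformly over $\mathcal A$. On $\mathcal T$, (B.7) and (B.9) give $\|s^{(K)}-v\|\le\epsilon$.

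*The likelihood ratio.* Put $a^i=\alpha^{(i)}h^i+\beta^{(i)}s^{(i)}$. The product of the conditional densities from which the algorithm draws its vectors $h^{(i)}$ is

$$\widetilde W=\varphi_\nu(h^0)\prod_{i<K}\varphi_\Delta(h^i-h^{i+1}-\Delta a^i).$$

Expanding the squares,

$$\frac1n\log\frac{\widetilde W}{W}=-\frac12\log\frac\nu{t_1}-\frac{\|h^0\|^2}{2\nu}+\frac{\|h^K-h_0\|^2}{2t_1}+\sum_{i<K}\Big[\langle h^i-h^{i+1},a^i\rangle-\frac\Delta2\|a^i\|^2\Big].$$

The second and third terms cancel up to $o(1)$, because $y=0$ before $t_1$. On $\mathcal T$, replacing $s^{(i)}$ by $x^i$ changes the sum by $O(K\Delta^{3/2})=O(\sqrt\Delta)$. By (B.10), the sum then equals

$$\int_{t_1}^{t_2}\Big[\alpha(1+yP)+\beta(\chi+yQ)-\frac12(\alpha^2N+2\alpha\beta P+\beta^2Q)\Big]dt,$$

up to $o(1)$ and a Riemann-sum error that vanishes with $\Delta$. Comparing with (B.3), for large fixed $K$ and large $n$,

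$$\frac1n\log\frac{\widetilde W}{W}\ge-J+\frac12\int_{t_1}^{t_2}y^2Q\,dt-\frac\delta2\qquad\text{on }\mathcal T. \tag{B.11}$$

By Fubini's theorem, the success probability is $\int\mathbb E_{\mathbf h}[\widetilde W\,\mathbf 1_{\{\|s^{(K)}-v\|\le\epsilon\}}]\,d\mathbf h$, where $\mathbb E_{\mathbf h}$ refers to the run with $\mathbf h$ prescribed. Restrict to $\mathcal A$ and $\mathcal T$, and combine (B.8) with (B.11). □

### B.4. A Path of Cost Close to $\Sigma_p$

**Lemma 9** *For every admissible triple and all $\delta,\epsilon>0$, there are a path satisfying (B.7) and controls with $J\le\Sigma_p+\delta$.*

**Proof.** We choose three parameters $\omega_0$, $L$ and $U$, in this order.

*Step 1: the start.* Put $V_0=V(Q_0)$. By (F2) and admissibility, there is $\omega_*$ in the closure of $\Omega_{V_0}$ such that $\omega+V_0G_1(\omega)\to\lambda_*$ as $\omega\downarrow\omega_*$. The path starts at some $\omega_0>\omega_*$. With $\kappa_0=1-V_0G_2(\omega_0)\in(0,1)$,

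$$0<\lambda(0)-\lambda_*=\int_{\omega_*}^{\omega_0}(1-V_0G_2)\,d\omega\le\kappa_0(\omega_0-\omega_*).$$

Choose $b\in(0,\epsilon^2/4]$, independently of $\omega_0$, such that $V(Q_0+q)\le V_0(1+q/(2b))$ for $0\le q\le b$. Put $Q_1=Q_0+b\kappa_0$. On $[Q_0,Q_1]$ we have $1-VG_2(\omega_0)\ge\kappa_0/2$, and so $1/\chi_2\ge\kappa_0V_0/2$. Therefore $t_1\ge bV_0\kappa_0^2/2$. Since $N(t_1)=N(0)+t_1$,

$$\frac12\log\frac{N(t_1)}{t_1}\le\frac{Q_0(\omega_0-\omega_*)^2}{bV_0}.$$

Fix $\omega_0$ so that this is at most $\delta/2$.

*Step 2: the path.* Use the variable $u=\log Q$. For the rest of this proof, primes denote derivatives in $u$. For $L\ge2$, put

$$\kappa(u)=\frac1{1+e^{-(u-U)/L}},\qquad G_2(\omega(u))=\min\Big\{G_2(\omega_0),\ \frac{1-\kappa(u)}{V(e^u)}\Big\},\qquad u_\pm=U\pm2L\log L.$$

The path ends at $u_+$. The second entry of the minimum decreases strictly to zero. So $\omega=\omega_0$ up to a point $\bar u$, and $1-VG_2=\kappa$ afterwards. As $U\to\infty$, $\bar u$ stays bounded and eventually exceeds $\log Q_1$.

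At $u_+$ we have $V(\omega+\rho)^{-2}\le VG_2\le L^{-2}$. Hence $\lambda\ge\omega\ge Lc_pQ_2^{(p-2)/2}-\rho$, and (B.7) holds for large $L$ and $U$.

Introduce

$$Z=\frac{dt}{du}=\frac Q{\chi_2},\quad k=\frac{\chi^2}{\chi_2},\quad\theta=\frac{yQ}\chi=-\frac{\chi'}\chi,\quad\ell=\frac{Z'}Z,\quad X=\frac NZ,\quad Y=\frac{\chi P}Q.$$

Equations (B.2) become

$$Y'=(1+\theta)(k-Y),\qquad X'=1+2\theta Y-\ell X. \tag{B.12}$$

Before $\bar u$ we have $\theta=0$ and $0\le k\le1$. After $\bar u$, differentiation of $VG_2=1-\kappa$ gives

$$k=\kappa\frac{G_1^2}{G_2},\quad\theta=\frac{G_2^2}{2G_1G_3}\Big((\log V)'+\frac\kappa L\Big),\quad Z=QVe^{(u-U)/L},\quad\ell=1+(\log V)'+\frac1L. \tag{B.13}$$

Since $0\le(\log V)'\le p-2$, the Cauchy–Schwarz inequality gives $k\le\kappa$, $0\le\theta\le p/2$ and $\ell\ge1$ there.

Write $J=\frac12\log(N(t_1)/t_1)+\int_{\log Q_1}^{u_+}j\,du$, where $j$ is $\frac12(\log N)'$ plus $Z$ times the integrand of (B.3).

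*Step 3: the cost before $u_-$.* Take $\alpha=1/N$ and $\beta=0$. Substitution gives $j=\frac12y^2QZ=\frac12k\theta^2$. This part of the cost is at most

$$\frac{p^2}8\int_{-\infty}^{u_-}\kappa\,du\le\frac{p^2}{8L}.$$

*Step 4: the state on $[u_-,u_+]$.* Put $a=p-1$ and $\vartheta=(p-2)/2$, so that $a=1+2\vartheta$. As $U\to\infty$, we have $\omega\to\infty$ uniformly for $u\ge3U/4$. Since $\mu$ has compact support, $G_1^2/G_2$ and $G_2^2/(G_1G_3)$ tend to 1. Thus (B.13) gives, uniformly for such $u$,

$$k=\kappa+o(1),\qquad\theta=\vartheta+\frac\kappa{2L}+o(1),\qquad\ell=a+\frac1L+o(1). \tag{B.14}$$

By (B.12), $Y$ is nonnegative and bounded independently of $U$. Also $X(\bar u)\le Ce^{U/L}$ and $X'\le C-X$ after $\bar u$, with $C$ independent of $U$. Since $L\ge2$, $X$ is bounded for $u\ge3U/4$.

From now on, $U$ is large in terms of $L$, and the constants in $O(\cdot)$ depend only on $p$. Since $\kappa'=\kappa(1-\kappa)/L$, (B.12) and (B.14) give

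$$(Y-\kappa)'=-(1+\theta)(Y-\kappa)+O(1/L).$$

So $Y-\kappa=O(1/L)$ for $u\ge7U/8$. In that range, $E=aX-1-2\vartheta\kappa$ satisfies $E'=-\ell E+O(1/L)$. Hence, on $[u_-,u_+]$,

$$Y=\kappa+O(1/L),\qquad aX=1+2\vartheta\kappa+O(1/L). \tag{B.15}$$

*Step 5: the cost on $[u_-,u_+]$.* Take $\alpha=a/Z$ and $\beta=y-2\vartheta\chi/Q$. Then

$$j=\frac12(\log X)'+\frac\ell2+\frac{a^2}2X-2a\vartheta Y+k(a\vartheta+\vartheta-\theta)-a.$$

By (B.12), $aX=1+2\theta Y-X'-(\ell-a)X$. Substituting this in the third term,

$$j=\frac12(\log X-aX)'+\Big[\frac{\ell-a}2(1-aX)+(\theta-\vartheta)(aY-k)\Big]+a\vartheta(k-Y).$$

The interval has length $4L\log L$, and $\kappa$ increases across it from $O(L^{-2})$ to $1-O(L^{-2})$. We integrate the three terms using (B.14) and (B.15).

- The first contributes $\frac12\log a-\vartheta+O(1/L)$.
- The bracket equals $-\vartheta\kappa/L+\vartheta\kappa^2/L+O(L^{-2})=-\vartheta\kappa'+O(L^{-2})$. It contributes $-\vartheta+O(L^{-1}\log L)$.
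- By (B.12), $(1+\vartheta)(k-Y)=Y'+O(L^{-2})$. The last term contributes $a\vartheta/(1+\vartheta)+O(L^{-1}\log L)$.

The main terms add up to

$$\frac12\log a-2\vartheta+\frac{(1+2\vartheta)\vartheta}{1+\vartheta}=\frac12\log(p-1)-\frac{p-2}p=\Sigma_p.$$

Thus $J\le\Sigma_p+\delta/2+O(L^{-1}\log L)$. Choose $L$ large, and then $U$ large. □

### B.5. Finitely Many Schedules Suffice

For the stable pairs in Proposition 4, $|\lambda_v|=\|\nabla f(v)\|/\|v\|$ is bounded. So the triples $(\mu_H,\|v\|^2,\lambda_v)$ lie in a compact metric space. Every limit (B.4) is admissible, by (R2) and because there is at most one negative eigenvalue.

For an admissible triple, Lemmas 8 and 9 with $\delta/3$ give a schedule that eventually succeeds with probability at least $e^{-(\Sigma_p+2\delta/3)n}$ along every sequence converging to that triple. The same schedule works for all large $n$ throughout some neighbourhood of the triple. Otherwise, counterexamples in shrinking neighbourhoods would form a sequence (B.4). In the same way, an inadmissible triple has a neighbourhood that contains no stable pair for large $n$.

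Take a finite subcover. Choosing among its schedules at random loses only a constant factor in probability. This proves Proposition 4. □

## Appendix C. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Under (R1), a critical point of $m_p$ satisfies $\sigma\|v\|^p=\|\nabla f(v)\|\le C(1+\|v\|^{p-1})$. So $\|v\|\le R$ for a constant $R>\max(1,r)$. Work on the event of Lemma 5, and let $M$ bound the third derivative of $m_p$ on the ball of radius $2R$. Choose $\epsilon\le\min(r,1)/2$ with $6C_1M\epsilon\log5\le\delta/3$.

(a) With $\lambda_v=\sigma\|v\|^{p-1}$, the matrix $\nabla^2f(v)+\lambda_vI$ differs from $\nabla^2m_p(v)\succeq0$ by a matrix of rank one. Hence $(v,\lambda_v)$ is a stable pair. By Proposition 4, the homotopy ends within $\epsilon$ of $v$ with probability at least $e^{-(\Sigma_p+\delta/3)n}$.

Suppose that $\|s-v\|\le d_j$. Then

$$\|\nabla m_p(s)+\nabla^2m_p(s)(v-s)\|\le\tfrac12Md_j^2=(2Md_j)(d_j/4).$$

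By Lemma 6, the next point is within $d_j/2$ of $v$ with probability at least $5^{-\dim\mathcal S}$. The eigenvalues belonging to $\mathcal S$ lie in $[-Md_j,2Md_j]$. By (R3) and interlacing,

$$\dim\mathcal S\le1+C_1n(3Md_j+n^{-1/8}).$$

These bounds sum to at most $6C_1M\epsilon n+o(n)$. All refinement steps therefore succeed with probability at least $e^{-\delta n/3-o(n)}$. The final distance is then at most $\epsilon\,4^{-n^{1/10}}\le\varepsilon_n/2$.

(b) The set of these minimisers contains an $\varepsilon_n/2$-net of itself with $\exp(O(n^{11/10}))$ points. By (a), each net point is missed by all runs with probability at most $\exp(-e^{\delta n})$. A union bound proves the claim.

(c) A critical point with $\|v\|\le1$ satisfies $\|g\|\le C\|v\|$, which gives $r_0$. Apply (b) to a global minimiser, where the gradient vanishes, and use the bound on $\nabla^2m_p$. □

**Proof of Theorem 3.** Choose $u\in(-E_0,-E_\infty)$ with $\Theta(u)>\Sigma_p-\delta$, and put $c_1=p(|u|-E_\infty)/2$. Under (R1), there is no critical value on the sphere below $-C_0$.

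We use the Kac–Rice formula [2, Section 3]. The expected number of critical points on the sphere with value in $I$, and with Riemannian Hessian in an orthogonally invariant set $\mathcal E$, is

$$a_n\int_Ie^{-nz^2/2}\,\mathbb E\big[|\det M_z|\,\mathbf 1_{\{M_z\in\mathcal E\}}\big]dz,\qquad M_z=\sqrt{p(p-1)\tfrac{n-1}n}\;W-pzI_{n-1}.$$

Here $W$ is GOE of size $n-1$, and $a_n$ does not depend on $I$ or $\mathcal E$.

For $z\in[-C_0,u]$, concentration of the smallest eigenvalue gives $\mathbb P(\lambda_{\min}(M_z)<c_1)\le e^{-c_2n}$ with $c_2>0$. Put $D_z=\sum_i\log\max(|\lambda_i(M_z)|,c_1)$. This is an $O(1)$-Lipschitz function of standard normal variables. Also $|\det M_z|\le e^{D_z}$, with equality when $\lambda_{\min}(M_z)\ge c_1$. Gaussian concentration gives

$$(\mathbb E|\det M_z|^2)^{1/2}\le Ce^{\mathbb ED_z}\le C'\,\mathbb E|\det M_z|.$$

By the Cauchy–Schwarz inequality, the expected number of critical points with value in $[-C_0,u)$ and smallest Hessian eigenvalue below $c_1$ is at most $C'e^{-c_2n/2}\,\mathbb E\,\mathrm{Crt}(u)$. Apply Markov's inequality and Theorem 1. With probability tending to one, at least $e^{(\Sigma_p-\delta)n}$ critical points $x$ have value in $[-C_0,u)$ and Riemannian Hessian at least $c_1I$.

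For each such $x$, the point $v=p|F(x)|\,x$ is critical for $m_p$, and $1\le\|v\|\le pC_0$. The matrix $\nabla^2m_p(v)$ is block diagonal. Its radial entry is $\|v\|^{p-1}$, and its tangential block is $\|v\|^{p-2}$ times the Riemannian Hessian. Thus $\nabla^2m_p(v)\succeq\min(1,c_1)I$, and $v$ is a strict local minimiser.

If $M$ bounds the third derivative of $m_p$ on the ball of radius $pC_0$, Taylor's formula places any two of these points at distance at least $2\min(1,c_1)/M$. □
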